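# On the undecidability of structural convergence for piecewise affine models of gene regulatory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic of a piecewise affine gene regulatory network specifies, for each regulatory domain, the domain that contains its focal point. We prove that no algorithm decides whether all networks with a given logic converge to a given sink, even for 14 genes with several thresholds each. From a two-counter machine we construct a logic with the following property. If the machine does not halt, every Filippov solution enters the sink domain, for all thresholds, all degradation rates, and all production rates varying in a polytope consistent with the logic. If it halts, some constant parameters produce a periodic orbit. It is therefore also undecidable whether a strictly decreasing piecewise quadratic Lyapunov function, on an unrestricted polyhedral partition, exists for all parameter values. When each gene has one constant production rate per target level, undecidability persists with prescribed thresholds and degradation rates. In that class, with the number of genes free, convergence for all rates is decidable with one threshold per gene and undecidable with two.

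## I. INTRODUCTION

The kinetic parameters of a gene regulatory network (GRN) are seldom known, while its regulatory logic often is. A central aim of piecewise affine (PWA) modelling, since [1], has been to infer the continuous dynamics from the logic alone.

In [2] Glass and Pasternack related certain cycles of the state transition graph (STG) to stable oscillations. In [3] Lu and Edwards showed that a much wider class of cycles carries a periodic orbit for suitable parameters. In [4] de Jong et al. computed an STG from inequalities among the parameters, and in [5] Casey, de Jong and Gouzé derived stability criteria from this graph. For a class of reaction networks, the existence of a parameter-independent polyhedral Lyapunov function is characterized in [6].

In [7] Pasquini and Angeli considered a polytope of PWA networks sharing one STG, and asked when all its members admit a piecewise quadratic (PWQ) Lyapunov function. They gave sufficient linear matrix inequalities (LMIs), and obtained convergence results from such functions in [8], [9]. Behind these works lies a question: can one tell, from the qualitative description of a network, whether it converges for all parameter values?

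We show that this question is undecidable, and that so are the corresponding questions about strict PWQ Lyapunov functions and periodic orbits. The results concern the whole parameter set allowed by a logic, rather than one given closed polytope. The logics we construct use several thresholds per gene, autoregulation and non-monotone regulation.

Stability is known to be undecidable for PWA maps [10] and for polynomial vector fields [11], [12]. Those results encode computations in exact coefficients, whereas a logic has no coefficients. In [13] Say and Akın proved that sound and complete qualitative simulation is impossible in the QSIM language, which contains exact arithmetic constraints.

Closest in method is the work on timed and hybrid automata. We store counters as phase lags, as Alur, Henzinger and Vardi did for parametric timed automata [14]. Henzinger and Raskin [15] and Doyen [16] showed that undecidability can survive without equality tests. Those models have clocks with known rates or rate bounds, and instantaneous discrete transitions. A logic provides neither, and we must also account for every initial state and every sliding mode.

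Our starting observation is that a logic does constrain time. A gene crosses the interval between its first two thresholds more slowly when its focal value is below its third threshold than when it is above. This gives an upper and a lower bound with the *same* unknown constant. We show that such bounds suffice for exact counting.

Sections II and III give the background and the model, and Section IV states the results. Section V builds a logic that executes a finite program. Section VI describes the program and proves undecidability. Section VII treats one and two thresholds per gene, Section VIII gives examples, and Section IX concludes.

## II. NOTATION AND MATHEMATICAL BACKGROUND

The closure of a set $D$ is $\overline D$, and conv denotes the convex hull. A solution of a differential inclusion is an absolutely continuous function that satisfies it almost everywhere (a.e.).

A *two-counter machine* $M$ has finitely many states, one of them halting, and two nonnegative integer counters, initially zero. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. The set of machines that do not halt is not recursively enumerable [17].

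We use two facts about an inclusion $\dot x\in H(x)$ on $\mathbb R^n$, where $H$ is upper semicontinuous with nonempty compact convex values and linear growth.

- **(F1)** On a set of initial states from which solutions are unique forward in time, solutions depend continuously on the initial state [18].
- **(F2)** If a compact set $A$ is globally asymptotically stable for all solutions, there is a smooth $W$, positive outside $A$, with $\nabla W(x)\cdot y\le -W(x)$ for all $x$ and all $y\in H(x)$ [19].

## III. PIECEWISE AFFINE MODEL OF A GRN

Gene $i\in\{1,\dots,n\}$ has concentration $x_i$, degradation rate $c_i>0$ and thresholds $0<\theta_{i,1}<\dots<\theta_{i,n_i}$. Put $C=\operatorname{diag}(c_i)$, $\theta_{i,0}=-\infty$ and $\theta_{i,n_i+1}=+\infty$. *Level* $v$ of gene $i$ is the interval $J_{i,v}=(\theta_{i,v},\theta_{i,v+1})$.

A level vector $\ell\in\mathcal L=\prod_i\{0,\dots,n_i\}$ defines the regulatory domain $D_\ell=\prod_iJ_{i,\ell_i}$. In this domain
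$$\dot x=f_\ell-Cx,\qquad f_\ell\in\mathbb R^n_+,$$
and the focal point is $\phi_\ell=C^{-1}f_\ell$. We work on $\mathbb R^n$ for convenience. The orthant $\mathbb R^n_+$ is invariant.

**Definition 1.** A *logic* is a map $K:\mathcal L\to\mathcal L$ together with a fixed point $e$, its *sink*. The level $K_i(\ell)$ is the *target* of gene $i$. A *realization* of $K$ is a choice of $(C,\theta,f)$ with $\phi_\ell\in D_{K(\ell)}$ for all $\ell$. It is *uniform* if $f_{\ell,i}$ depends only on $i$ and $K_i(\ell)$. ■

A *family* consists of finitely many realizations $f^1,\dots,f^L$ of $K$ with common $C$ and $\theta$. These play the role of the extremal systems of [7]. The solutions of the family are those of
$$\dot x\in\operatorname{conv}\{f^\mu_\ell:\ 1\le\mu\le L,\ x\in\overline{D_\ell}\}-Cx. \tag{1}$$
For $L=1$ these are the Filippov solutions of one realization. In general they include the solutions of all convex combinations of the $f^\mu$, with constant or time-varying weights.

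**Definition 2.** A family is *convergent* if every solution of (1) enters $D_e$. ■

The domain $D_e$ is invariant. Inside it, solutions approach the smallest closed box $A$ containing $\phi^1_e,\dots,\phi^L_e$ exponentially. Convergence is thus global asymptotic stability of $A$, which for one realization is an equilibrium.

We call $\ell$ *active* at time $t$ if $x(t)\in\overline{D_\ell}$. Gene $i$ has *sole target* $v$ on a time interval if, at a.e. time in it, every active $\ell$ has $K_i(\ell)=v$.

**Lemma 1.** Let gene $i$ have sole target $v$ on $[s,t]$.

(a) The distance from $x_i$ to $J_{i,v}$ is nonincreasing. It is zero once a certain time has elapsed, bounded in terms of $|x_i(s)|$ and the parameters of gene $i$.

(b) If $x_i(s)\in\overline{J_{i,v}}$, then $x_i\in J_{i,v}$ on $(s,t]$.

*Proof.* We have $\dot x_i=c_i(\varphi(t)-x_i)$, with $\varphi(t)$ in a fixed compact subinterval of $J_{i,v}$. Hence, for some $\gamma>0$ and a.e. time,
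$$\dot x_i\ge\gamma\ \text{ if }x_i\le\theta_{i,v}+\gamma,\qquad \dot x_i\le-\gamma\ \text{ if }x_i\ge\theta_{i,v+1}-\gamma. \tag{2}$$
Both statements follow. ■

## IV. PROBLEM FORMULATION AND MAIN RESULTS

**Problem 1.** Given a logic as a finite table, decide whether all its realizations are convergent. ■

A realization *oscillates* if it has a nonconstant periodic solution in $\mathbb R^n_+\setminus D_e$, and a nonempty open set of initial states in $\mathbb R^n_+$ from which no solution has a limit.

**Theorem 1.** From a two-counter machine $M$ one can compute a logic $K$ such that:

(a) if $M$ does not halt, every family with logic $K$ is convergent;

(b) if $M$ halts, then for every $C$ there are thresholds and production rates giving a uniform realization of $K$ that oscillates.

The logic can be chosen with 14 genes or, alternatively, with at most three thresholds per gene. ■

In the next result only the production rates are unknown, as in [7].

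**Theorem 2.** From $M$ one can compute a logic $K'$ such that:

(a) if $M$ does not halt, every uniform realization of $K'$ is convergent;

(b) if $M$ halts, then for every $C$ and every choice of thresholds, some uniform realization of $K'$ with these data oscillates.

The logic can be chosen with 14 genes or, alternatively, with at most two thresholds per gene. ■

### A. Consequences for Lyapunov functions

Given a family, let $\bar x$ be one plus its largest threshold or focal value. The box $[0,\bar x]^n$ is invariant and contains all periodic solutions.

A *strict PWQ Lyapunov function* is a continuous function $V$ on this box, quadratic on each of finitely many polyhedra covering it, such that along every solution in the box
$$\tfrac{d}{dt}V(x(t))\le-1\quad\text{for a.e. }t\text{ with }x(t)\notin D_e.$$
The sink domain is exempt, as in [7]. We require strict decrease because constant functions are always nonincreasing.

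**Lemma 2.** Every convergent family has a strict PWQ Lyapunov function. An oscillating realization has none.

*Proof.* The second statement is immediate. The first follows by a standard interpolation argument (cf. [20]).

Apply (F2) to $A$ and rescale $W$ so that $\nabla W\cdot\dot x\le-2$ on the compact set $[0,\bar x]^n\setminus D_e$. Let $V$ be the piecewise affine interpolant of $W$ on a regular simplicial grid. As the mesh tends to zero, its gradients tend uniformly to $\nabla W$. At a.e. time, $\frac d{dt}V(x(t))$ equals the scalar product of $\dot x(t)$ with the gradient on some simplex containing $x(t)$. Velocities are bounded, so a fine grid gives the claim. ■

**Corollary 1.** Consider the following properties of a logic:

1. every realization is convergent;
2. every realization has a strict PWQ Lyapunov function;
3. no realization has a nonconstant periodic solution outside $D_e$.

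For each property, the set of 14-gene logics having it is not recursively enumerable, and hence is undecidable. The same holds with "realization" replaced by "family", or by "uniform realization with $C=I$ and $\theta_{i,v}=v$".

*Proof.* By Theorems 1 and 2 and Lemma 2, the logic $K$ (or $K'$ in the last version) has each property exactly when $M$ does not halt. ■

Thus any sufficient condition for Problem 1 that an algorithm can confirm, whether by graph search, LMIs or quantifier elimination, misses some logic all of whose families are convergent.

## V. A LOGIC THAT EXECUTES A PROGRAM

### A. Programs and registers

Let $Z$ be a set of genes with levels $0,\dots,3$, called *timers*. Their targets $0,2,3$ are called the modes *off*, *slow* and *fast*.

A *program* consists of a finite set $Q$ of instructions, an initial instruction $k_0$, a mode vector $u(k)\in\{0,2,3\}^Z$ for each $k\in Q$, and a partial map
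$$(k,\ell_Z)\mapsto\operatorname{next}(k,\ell_Z)\in Q\setminus\{k\},$$
where $\ell_Z$ is the vector of timer levels.

An instruction is stored in a *register*. This is a group of genes with a map enc from $Q$ to its level vectors and a map dec in the opposite direction. Identify $Q$ with $\{0,\dots,|Q|-1\}$. We use either of two types.

- *Type I* is one gene with $3|Q|$ levels. Here $\operatorname{enc}(k)=3k+1$ and $\operatorname{dec}(v)=\lfloor v/3\rfloor$.
- *Type II* is $|Q|$ genes with levels $0,\dots,3$. The vector $\operatorname{enc}(k)$ has level 3 in position $k$ and level 0 elsewhere. A vector decodes to $k$ if $k$ is its only position with level at least 2, and to $k_0$ if there is no such $k$.

Let $B_k$ be the open box of the level vector $\operatorname{enc}(k)$. We use this symbol for either of the two registers below. The closures $\overline{B_k}$ are disjoint, and
$$\operatorname{dec}=k\ \text{ on every level vector whose closed box meets }\overline{B_k}. \tag{3}$$

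### B. The logic

The network consists of the timers, two registers $p,q$, a gene $r$ with levels $0,\dots,3$, and a gene $w$ with levels $0,1,2$. The registers form the two-stage memory familiar from digital circuits: $q$ selects the next instruction, $p$ copies it, and $r$ determines whose turn it is. The gene $w$ shuts the network down unless the program keeps returning to $k_0$.

The sink $e$ has $e_w=2$ and all other levels 0. If $\ell_w=2$, set $K(\ell)=e$. Otherwise put $k=\operatorname{dec}(\ell_p)$, $k'=\operatorname{dec}(\ell_q)$, $j=\operatorname{next}(k,\ell_Z)$, and define
$$(K_p,K_Z)=\begin{cases}(\operatorname{enc}(k'),u(k'))&\text{if }\ell_r=3,\\ (\operatorname{enc}(k),u(k))&\text{otherwise,}\end{cases}$$
$$K_q=\begin{cases}\operatorname{enc}(j)&\text{if }\ell_r=0\text{ and }j\text{ is defined},\\ \operatorname{enc}(k')&\text{otherwise,}\end{cases}$$
$$K_r=\begin{cases}3&\text{if }\ell_r\le1,\ j\text{ is defined and }\ell_q=\operatorname{enc}(j),\\ 3&\text{if }\ell_r\ge2\text{ and }\ell_p\ne\operatorname{enc}(k'),\\ 0&\text{otherwise,}\end{cases}$$
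$$K_w=\begin{cases}2&\text{if }\ell_w=1,\\ 0&\text{if }\ell_w=0,\ \ell_p=\ell_q=\operatorname{enc}(k_0)\text{ and }\ell_r\ge2,\\ 1&\text{otherwise.}\end{cases}$$

The logic $K'$ is obtained by deleting the third threshold of each timer and replacing the timer target 3 by 2. Our program will never distinguish between timer levels 2 and 3.

Define the closed sets
$$R_k=\{x:\ x_p\in\overline{B_k},\ x_q\in\overline{B_k},\ x_r\ge\theta_{r,2}\}.$$

**Lemma 3.** Consider a solution of a family with logic $K$ or $K'$, such that $x(\tau_0)\in R_{k_0}$ and $x_w<\theta_{w,2}$ for all $t\ge\tau_0$. Then $[\tau_0,\infty)$ splits into *steps* $[\tau_m,\tau_{m+1})$ labelled by instructions $k_m$, possibly with a last step of infinite length, such that:

(a) During step $m$ the timers have sole targets $u(k_m)$. If the step ends, then $k_{m+1}=\operatorname{next}(k_m,\ell_Z)$ for a vector $\ell$ active at some *observation time* in $(\tau_m,\tau_{m+1})$.

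(b) The solution meets $R_k$ only in bounded initial parts of steps labelled $k$.

(c) Suppose the solution lies in a bounded box $X$. There is $E_0$, depending only on $X$ and the parameters of $p,q,r$, with the following property. Let $s\ge\tau_m$. Suppose that during step $m$, up to time $s+E_0$, the value $\operatorname{next}(k_m,\ell_Z)$ is $j$ or undefined for all active $\ell$, and is $j$ after time $s$. Then $\tau_{m+1}\le s+E_0$ and $k_{m+1}=j$.

*Proof.* Let $x(t_0)\in R_k$. We follow the solution through three phases.

*Release.* While $x_r>\theta_{r,1}$ and both registers are near $\overline{B_k}$, both have sole target $\operatorname{enc}(k)$, by (3). By Lemma 1(b) and continuity, they lie in $B_k$ after $t_0$ for as long as $x_r>\theta_{r,1}$. Since $\operatorname{next}(k,\cdot)\ne k$, the gene $r$ has sole target 0. It therefore reaches $\theta_{r,1}$ at a first time $t_1$.

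*Selection.* Let $t_2\le\infty$ be the first time after $t_1$ at which $x_r=\theta_{r,3}$. Until then $x_p$ stays in $B_k$ and the timers keep the targets $u(k)$.

Take a finite $t\in(t_1,t_2]$ with $x_r(t)>\theta_{r,1}$, and let $t'$ be the last earlier time with $x_r=\theta_{r,1}$. On a short interval after $t'$, the gene $r$ is in level 1. By Lemma 1(b) it cannot have sole target 0 there. So at some time $\sigma$ in that interval, an active vector has $\ell_q=\operatorname{enc}(j)$ with $j=\operatorname{next}(k,\ell_Z)$. In particular $x_q(\sigma)\in\overline{B_j}$. Level 0 of $r$ is inactive on $[\sigma,t]$, so (3) and Lemma 1(b) give
$$x_q(t)\in B_j,\qquad j\ne k. \tag{4}$$
Hence the solution meets none of the sets $R_{k'}$ in this phase. If $t_2<\infty$, apply (4) at $t=t_2$. The current step ends at $t_2$ with observation time $\sigma$, and the next is labelled $j$.

*Copy.* At $t_2$ we have $x_p\in B_k$ and $x_q\in B_j$. Until $x_p$ reaches $\overline{B_j}$, Lemma 1(b) and continuity show that $q$ stays in $B_j$, that $r$ has sole target 3, and that $x_r>\theta_{r,3}$ after $t_2$. So $p$ has sole target $\operatorname{enc}(j)$ and the timers have targets $u(j)$. By Lemma 1(a), $x_p$ reaches $\overline{B_j}$. At that moment $x\in R_j$, and the argument repeats.

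In each completed step $x_r$ travels from $\theta_{r,1}$ to $\theta_{r,3}$ at bounded speed. Hence the $\tau_m$ do not accumulate. This proves (a) and (b).

For (c), Release and Copy take bounded times by Lemma 1(a). During Selection, (4) shows that $x_r\le\theta_{r,1}$ until $x_q$ reaches $\overline{B_j}$. Meanwhile $r$ has sole target 0, so in fact $x_r<\theta_{r,1}$. After time $s$, therefore, $q$ reaches $\overline{B_j}$ in bounded time. It then has target $\operatorname{enc}(j)$ at every level of $r$. Once this has happened and $s$ has passed, $r$ has sole target 3 and reaches $\theta_{r,3}$ in bounded time. ■

### C. Timers

Call a system *admissible* if it is a family with logic $K$ or a uniform realization of $K'$. For a timer $z$, let $\psi_z=\theta_{z,3}$ in the first case. In the second case let $\psi_z$ be its focal value for target 2. In both cases
$$\dot x_z\le c_z(\psi_z-x_z)\ \text{ in modes off and slow},\qquad \dot x_z\ge c_z(\psi_z-x_z)\ \text{ in mode fast}. \tag{5}$$
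With equality in (5), the passage from $\theta_{z,1}$ to $\theta_{z,2}$ takes the time
$$T_z=\frac1{c_z}\log\frac{\psi_z-\theta_{z,1}}{\psi_z-\theta_{z,2}}>0. \tag{6}$$

To *await* a condition means that next is undefined while the condition fails. Modes persist until they are changed. We use four commands.

- start$(z,\text{mode})$ consists of four instructions: turn $z$ off, await $\ell_z=0$, set the mode, and await $\ell_z\ge1$.
- wait$(z)$ awaits $\ell_z\ge2$.
- check$(z)$ awaits $\ell_z\le1$.
- test$(z)$ branches on whether $\ell_z\ge2$, in which case it is *positive*.

**Lemma 4.** In an admissible system, let a start of $z$ be followed by a completed command on $z$, with no change of its mode in between.

(a) If the mode is slow and the command is a wait or a positive test, more than $T_z$ elapses from the beginning of the start to the end of the command.

(b) If the mode is fast and the command is a check, less than $T_z$ elapses from the end of the start to the beginning of the check.

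*Proof.* Lemma 3(a) provides observation times $\sigma<\sigma'$ strictly inside the start and the command. In case (a), use the first await of the start, so that $x_z(\sigma)\le\theta_{z,1}$ and $x_z(\sigma')\ge\theta_{z,2}$. Then (5) gives $\sigma'-\sigma\ge T_z$. In case (b), use the second await, so that $x_z(\sigma)\ge\theta_{z,1}$ and $x_z(\sigma')\le\theta_{z,2}$. Then (5) gives $\sigma'-\sigma\le T_z$. ■

## VI. COUNTING WITH UNKNOWN TIMERS

### A. The program

We use ten timers,
$$\mathsf a,\ \mathsf b_0,\mathsf b_1,\ \mathsf d,\ \mathsf g_0,\mathsf g_1,\mathsf g_2,\ \mathsf h_0,\mathsf h_1,\mathsf h_2,$$
and read the index of $\mathsf b$ modulo 2. With registers of Type I the network has 14 genes. With registers of Type II every gene has at most three thresholds.

Instruction $k_0$ turns all timers off and leads to the *calibration*:

- **C1.** Start $\mathsf a$ fast. Start $\mathsf b_0,\mathsf b_1$ slow. Wait for $\mathsf b_0,\mathsf b_1$. Check $\mathsf a$.
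- **C2.** Start all $\mathsf g_j$ fast. Start all $\mathsf h_j$ slow. Wait for all $\mathsf h_j$. Check all $\mathsf g_j$.
- **C3.** Start $\mathsf b_0$ fast.

The program then performs *ticks* $m=0,1,2,\dots$. It maintains three *tracks* $j=0,1,2$. Each track is a sequence of *blocks* of consecutive ticks, numbered $0,1,2,\dots$, and each begins block 0 in tick 0. Tick $m$ consists of the following lines.

1. Start $\mathsf d$ slow.
2. If $m>0$, wait for $\mathsf a$.
3. For each $j$: if a block of track $j$ begins in this tick, start $\mathsf g_j$ slow and $\mathsf h_j$ fast. If a block continues from an earlier tick, check $\mathsf h_j$.
4. Start $\mathsf a$ slow.
5. Wait for $\mathsf d$.
6. For each track $j$ with a block in progress, test $\mathsf g_j$. If the test is positive, this tick is the last of the block.
7. Start $\mathsf b_{m+1}$ fast, then check $\mathsf b_m$.

The program also stores a state of $M$, initially its starting state. At the end of each tick it applies the rules below. To *deadlock* is to move to an instruction at which next is nowhere defined.

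If block $\rho$ of track 1 or 2 has ended and block $\rho$ of track 0 has not, the program deadlocks. Otherwise, if block $\rho$ of track 0 has just ended, it takes the first applicable action:

- If some track has not yet begun its block $\rho$, it deadlocks.
- If the stored state is halting, it goes to $k_0$.
- It executes one instruction of $M$, treating counter $j\in\{1,2\}$ as zero exactly when block $\rho$ of track $j$ has ended.

In the last case, each track $i$ pauses for $\delta_i\in\{0,1\}$ ticks between its blocks $\rho$ and $\rho+1$. For an increment of counter $j$, only track $j$ pauses. For a decrement of counter $j$, the other two tracks pause. If no counter changes, no track pauses.

By the deadlock rules, the block numbers of tracks 1 and 2 stay within one of that of track 0. The program only needs these differences, the status and pending pause of each track, the modes, the state of $M$, the parity of $m$, and whether $m=0$. So it is a finite program in the sense of Section V-A, computable from $M$.

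### B. Convergence when the machine does not halt

**Lemma 5.** In an admissible system, suppose that the steps of Lemma 3 return to $k_0$. Then $M$ halts. Moreover, every counter value in its computation is less than $\Lambda/T$, where $T=T_{\mathsf a}$ and $\Lambda=\min_jT_{\mathsf g_j}$.

*Proof.* Lemma 4 applied to C1 and C2 gives
$$T_{\mathsf b_0},T_{\mathsf b_1}<T,\qquad T_{\mathsf h_j}<\Lambda\le T_{\mathsf g_j}\quad(j=0,1,2).$$
Let $\beta_m$ be the end of the start of $\mathsf b_m$ in tick $m-1$, or in C3 if $m=0$. By line 7 and Lemma 4(b), every completed tick satisfies $\beta_{m+1}-\beta_m<T$.

Consider a completed block of track $j$, consisting of ticks $m,\dots,m+\nu-1$. The timer $\mathsf g_j$ is started after $\beta_m$, and its positive test ends before $\beta_{m+\nu}$. Therefore
$$\Lambda\le T_{\mathsf g_j}<\beta_{m+\nu}-\beta_m<\nu T.$$

If $\nu\ge2$, the interval between the start of $\mathsf h_j$ and its last check contains $\nu-1$ disjoint intervals. Each runs from the beginning of line 4 in one tick to the end of line 2 in the next, and so lasts more than $T$. Therefore
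$$(\nu-1)T<T_{\mathsf h_j}<\Lambda,$$
which also holds for $\nu=1$. Hence **every completed block has exactly $N=\lceil\Lambda/T\rceil$ ticks**.

Let the return occur after block $\rho^*$ of track 0. By then every track has begun block $\rho^*$, so all blocks with smaller numbers are complete. For $\rho\le\rho^*$, let $y_j(\rho)$ be the first tick of block $\rho$ on track $j$ minus its first tick on track 0. For $\rho<\rho^*$,
$$y_j(0)=0,\qquad y_j(\rho+1)=y_j(\rho)+\delta_j-\delta_0,$$
and block $\rho$ of track $j$ ends $y_j(\rho)$ ticks after that of track 0.

By induction, $y_j(\rho)$ is the value of counter $j$ after $\rho$ instructions, and all zero tests are correct. So $M$ halts. The deadlock rules also give $y_j(\rho)\le N-1<\Lambda/T$ for all $\rho\le\rho^*$. ■

*Proof of part (a) of Theorems 1 and 2, apart from the two-threshold version.* Take any solution of an admissible system.

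Suppose $x_w>\theta_{w,1}$ at some time. Above this threshold $w$ has sole target 2, so by Lemma 1 it enters level 2 and stays there. Every other gene then has sole target 0, and the solution enters $D_e$.

Suppose instead that $x_w\le\theta_{w,1}$ for all time. Outside $R_{k_0}$ the active targets of $w$ are 1 or 2, so $\dot x_w$ has a positive lower bound there. The solution must therefore meet $R_{k_0}$ at arbitrarily late times. Apply Lemma 3 from one of these times. By its part (b), the steps return to $k_0$. By Lemma 5, $M$ halts. ■

**Remark 1.** For genes other than timers, this proof uses only (2) and the lower bound on $\dot x_w$. Both depend only on whether each $\phi_{\ell,i}$ lies above, inside or below $J_{i,\ell_i}$. When no focal value equals a threshold, this is determined by the STG transitions leaving the regulatory domains [4].

If the production of a timer does not depend on its own concentration, these transitions also determine its target: it is the level from which the timer has no transition. So if $M$ does not halt, every system is convergent that has the same transitions out of regulatory domains as $K$, no focal value on a threshold, and no autoregulated timer. ■

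### C. Oscillation when the machine halts

We prove part (b) of both theorems, again apart from the two-threshold version. Let $M$ halt, and fix an integer $N\ge2$ larger than all its counter values. If all blocks have $N$ ticks, the program does not deadlock, and it returns to $k_0$ after some number $H$ of ticks. We choose parameters that force this run.

Fix $C$ and all thresholds except, for $K$, the third thresholds of the timers. Let $X$ be the product of the intervals $[0,\theta_{z,2}+1]$ for the timers and $[0,\theta_{i,n_i}+1]$ for the other genes. All focal points will lie in $X$, so $X$ is invariant. Fix uniform rates for $p,q,r$, and give the timers focal value 0 when off.

While $x_w<\theta_{w,2}$, the other genes evolve independently of $w$. We treat them first, starting anywhere in $R_{k_0}\cap X$.

*Overhead.* Call *idle* the time spent in a command wait$(z)$ before $x_z$ reaches $\theta_{z,2}$. The two conditions awaited inside a start become true in bounded time and then remain true. The bound holds for all slow and fast focal values in $(\theta_{z,2},\theta_{z,2}+1)$.

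By Lemma 3(c), there is thus $E\ge2$, independent of these focal values, that bounds the non-idle time in the calibration and in each tick. This requires that every check has a true condition, and every test a constant outcome, throughout its step.

We verify that requirement by induction along the steps. The estimates below include the allowance $E_0$ for the current step, so Lemma 3(c) applies to that step in turn.

*Timer rates.* Take $U>100EH$ and set the nominal crossing times
$$t_{\mathsf d}=U,\qquad t_{\mathsf b_i}=U+4E,\qquad t_{\mathsf a}=U+8E,$$
$$t_{\mathsf h_j}=(N-\tfrac12)U,\qquad t_{\mathsf g_j}=(N-\tfrac12)U+4E.$$
For large $U$, equation (6) gives $\psi_z\in(\theta_{z,2},\theta_{z,2}+1)$ with $T_z=t_z$. For $K'$, use $\psi_z$ as the focal value for target 2. For $K$, put $\theta_{z,3}=\psi_z$ and take the slow and fast focal values just below and just above it. In either mode, the passage from $\theta_{z,1}$ to $\theta_{z,2}$ then takes a time within 1 of $t_z$.

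*Calibration.* Line C1 lasts at most $t_{\mathsf b_0}+1+E<t_{\mathsf a}-1$, so its check succeeds. The same estimate applies to C2.

*Ticks.* Let $s_m$ be the beginning of tick $m<H$, and let $\alpha_m$ be the end of its line 4. Lines 1 and 5 give $s_{m+1}\ge s_m+U-1$. We claim that
$$\alpha_m\le s_m+11E(m+1). \tag{7}$$
This is clear for $m=0$. If it holds for $m-1$, then $\mathsf a$ reaches its second threshold by the time
$$\alpha_{m-1}+U+8E+1\le s_m+11Em+10E.$$
Adding the overhead $E$ gives (7).

Since $11EH<U-1$, all idle time in tick $m$ falls within the passage of $\mathsf d$ between its first two thresholds. Hence
$$U-1\le s_{m+1}-s_m\le U+1+E. \tag{8}$$
The start of $\mathsf b_m$ begins no earlier than $s_m-E$. Its check therefore ends at most $U+1+2E<t_{\mathsf b_m}-1$ later, and succeeds.

*Blocks.* By (7) and (8), line 3 of tick $m$ takes place within $13EH$ of $s_0+mU$. Line 6 takes place within $13EH$ of $s_0+(m+1)U$. If a block begins in tick $m$, then $\mathsf g_j$ and $\mathsf h_j$ reach their second thresholds within $18EH$ of $s_0+(m+N-\frac12)U$.

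As $U/2>31EH$, the checks of $\mathsf h_j$ succeed up to tick $m+N-1$. The tests of $\mathsf g_j$ are negative before that tick and positive in it. So every block has $N$ ticks, and the program returns to $k_0$ in bounded time.

*The gene $w$.* Write $\theta=\theta_{w,1}$ and $c=c_w$. For small $\eta>0$ define the compact box
$$\Sigma=\{x\in X:\ x_p,x_q\in\overline{B_{k_0}},\ x_r=\theta_{r,3},\ x_w\le\theta-\eta\}.$$
Starting in $\Sigma$, the conditions on $p,q,r$ next hold when $x_r$ descends through $\theta_{r,3}$ after the return to $k_0$. This takes at most some time $P$. Since speeds are bounded, there is also $\Delta>0$ such that $x_r>\theta_{r,2}$, and hence $w$ has target 0, during the first $\Delta$ time units. Neither constant depends on the rates of $w$.

Choose $\eta$ with
$$2\eta\le\theta(1-e^{-c\Delta})e^{-cP},\qquad \theta+\eta<\theta_{w,2}.$$
Give $w$ the focal values $0$ and $\theta+\eta$ for targets 0 and 1. Then $x_w$ does not increase on $[0,\Delta]$, and on $[\Delta,P]$
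$$x_w\le\theta+\eta-\theta(1-e^{-c\Delta})e^{-cP}\le\theta-\eta.$$
So $w$ stays in level 0, and every solution from $\Sigma$ returns to $\Sigma$.

*Conclusion.* Each solution from $\Sigma$ repeats the program forever, and $x_r$ passes between $\theta_{r,1}$ and $\theta_{r,3}$ infinitely often. Solutions also reach $\Sigma$ from the open set of interior points of $X$ with $x_p,x_q\in B_{k_0}$, $x_r>\theta_{r,3}$ and $x_w<\theta-\eta$. None of these solutions has a limit.

In these runs the condition of each step either is constant or becomes true when a timer first reaches a threshold. The proof of Lemma 3 then gives each gene a sole target between consecutive events, and each event is the first arrival at a specified closed set. In a uniform realization, a sole target determines a single affine differential equation. So solutions from $\Sigma$ are unique forward in time, and (F1) applies.

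At the first return, $x_r$ crosses $\theta_{r,3}$ transversally and both registers lie in the open box $B_{k_0}$. The return map $\Sigma\to\Sigma$ is therefore continuous. By Brouwer's theorem it has a fixed point, which gives the periodic solution. ■

## VII. THE NUMBER OF THRESHOLDS

### A. Two thresholds per gene

We now complete Theorem 2. Take $K'$ with registers of Type II. The timers and $w$ have two thresholds. Every other gene has four levels, but only the targets 0 and 3.

Replace each such gene by a pair of genes with concentrations $x',x''$, thresholds $\theta'_1<\theta'_2$ and $\theta''_1<\theta''_2$, and levels $\ell',\ell''$. The logic reads the pair $(\ell',\ell'')$ as an old level by the rule
$$(0,0)\mapsto0,\qquad(2,0),(2,1)\mapsto2,\qquad(2,2)\mapsto3,\qquad\text{all others}\mapsto1.$$
The new targets are as follows.

| Old target | Target of $x'$ | Target of $x''$ |
|---|---|---|
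| 3 | 2 | 2 if $\ell'=2$, otherwise 0 |
| 0 | 0 if $\ell''=0$, otherwise 2 | 0 |

Whatever the old target, $x''$ has target 0 when $x'<\theta'_2$, and $x'$ has target 2 when $x''>\theta''_1$. By Lemma 1(b), the closed set
$$Y=\{x'\ge\theta'_2\}\cup\{x''\le\theta''_1\}$$
is invariant. By (2), solutions spend a null set of times on $\{x'<\theta'_2,\ x''=\theta''_1\}$ and on $\{x'=\theta'_2,\ x''>\theta''_1\}$.

On $Y$ define the Lipschitz coordinate
$$\xi=\min(x',\theta'_2)+\max(x''-\theta''_1,0),$$
and give it the thresholds $\theta'_1<\theta'_2<\theta'_2+\theta''_2-\theta''_1$. Apart from the two exceptional sets, there are three cases.

- If $x'<\theta'_2$ and $x''<\theta''_1$, then $\xi=x'$, and the readings are the levels 0 or 1 of $\xi$.
- If $x'>\theta'_2$ and $x''>\theta''_1$, then $\xi$ is a translate of $x''$, and the readings are its levels 2 or 3.
- If $x'\ge\theta'_2$ and $x''\le\theta''_1$, then $\xi$ equals its middle threshold, and the readings are 1 or 2.

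Thus, at a.e. time, every active pair is read as a level whose closure contains $\xi$.

Lemma 1 also holds for $\xi$. With sole old target 3, first $x'$ rises into level 2 while $x''\le\theta''_1$, and then $x''$ rises into level 2. With sole old target 0, first $x''$ falls into level 0, and then $x'$ does. Applying Lemma 1 to the two genes in turn gives (a) and (b) for $\xi$.

For the replaced genes, Lemma 3 used only Lemma 1, continuity and bounded speed. So Lemmas 3–5 hold in the coordinates $\xi$ once all pairs lie in their sets $Y$.

For part (a), note that a closed domain in which $w$ has target 0 involves only pairs read as 0, 2 or 3. Its points therefore have all pairs in $Y$, and their coordinates $\xi$ lie in $R_{k_0}$. If instead $w$ reaches level 2, every pair falls to $(0,0)$ from any state. The proof in Section VI-B now applies.

For part (b), start with all pairs in $Y$. The set $\Sigma$ is again a compact box, with the condition on $r$ now reading $x'\ge\theta'_2$, $x''=\theta''_2$. Under a sole old target the two genes of a pair move in succession, so forward uniqueness is preserved. The proof in Section VI-C applies, and Theorem 2 is proved. ■

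### B. One threshold per gene

The following elementary result shows that two thresholds are necessary for the undecidability of convergence. Its condition is the usual propagation of constants in a Boolean network.

**Proposition 1.** Let $K$ have one threshold per gene and sink $e$. Fix $C$ and the thresholds $\theta_i$. The following are equivalent.

(i) Every family is convergent.

(ii) Every uniform realization is convergent.

(iii) The genes can be ordered so that $K_i(\ell)=e_i$ whenever $\ell_j=e_j$ for all $j$ preceding $i$.

*Proof.* Applying Lemma 1 to the genes in order shows that (iii) implies (i). Clearly (i) implies (ii).

Suppose (iii) fails. Extend such an ordering as far as possible, and let $S$ be the proper subset of genes it contains. Let $F=\{\ell:\ell_j=e_j\text{ for all }j\in S\}$. On $F$ we have $K_j=e_j$ for $j\in S$. For $i\notin S$, the map $K_i$ is nonconstant on $F$, because $K_i(e)=e_i$ and the ordering cannot be extended. Let $\pi_i\in(0,1)$ be its average over $F$.

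Give gene $i\notin S$ the focal values $\theta_i-\varepsilon\pi_i$ and $\theta_i+\varepsilon(1-\pi_i)$ for targets 0 and 1, with $\varepsilon>0$ small. Put $x_i=\theta_i$ for $i\notin S$. For $j\in S$, let $x_j$ be the focal value for target $e_j$. The active vectors at $x$ are those of $F$, and their production vectors average to $Cx$. So $x\notin D_e$ is a Filippov equilibrium, and (ii) fails. ■

## VIII. EXAMPLES

### A. A network with one threshold per gene

The example of [7] has $K_1=1$, and $K_2=1$ only at $\ell=(0,0)$. Its sink is $e=(1,0)$, and the order $1,2$ satisfies Proposition 1(iii). Every family with this logic is therefore convergent and has a strict PWQ Lyapunov function.

### B. Oscillations just outside a box of convergent systems

Let $M$ halt, with largest counter value $y\ge1$. Take $K'$ with $C=I$ and timer thresholds 1 and 2. A timer with production rate $\psi_z$ for target 2 has $T_z=\log\frac{\psi_z-1}{\psi_z-2}$.

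If all ten rates lie in $[2+2^{1-y},3]$, then
$$T\ge\log2,\qquad\Lambda\le\log(1+2^{y-1})\le y\log2.$$
By Lemma 5 the program cannot return to $k_0$. By the proof in Section VI-B, every such uniform realization is convergent, whatever its other rates.

Section VI-C nevertheless gives an oscillating uniform realization with all ten rates in $(2,3)$. No computable function of the size of $M$ bounds $y$, since such a bound would decide halting. The oscillating parameters in this box can thus be confined to a boundary layer whose width has no computable positive lower bound.

## IX. CONCLUSIONS AND FUTURE WORK

No algorithm determines from the logic of a PWA gene network whether it converges for all parameters, always admits a strict PWQ Lyapunov function, or can have a periodic orbit. Sufficient conditions based on graphs or LMIs can be improved, but no computable condition is exact for these questions. For uniform realizations, convergence becomes undecidable in passing from one threshold per gene to two.

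We have not determined the least number of genes needed for undecidability. Our construction also leaves open the case of monotone regulation functions, and the existence of periodic orbits with one threshold per gene.
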